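# PRIVATE QUANTILES FROM SEPARATELY PRIVATE SHUFFLES: ROUNDS VERSUS MESSAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amplification by shuffling brings locally randomized reports close to central-model accuracy. We determine, almost exactly, how much of it a quantile needs. An analyst runs $r$ adaptive rounds of $k$ shuffles each. In every shuffle, all $n$ clients send one message from a common randomizer using fresh coins, and every shuffle is differentially private on its own. The data may contain ties.

Take a constant $\varepsilon\le1$, $\delta\le n^{-3}$, and a domain of size $B\ge n$ with $\log(B/\delta)\le\operatorname{polylog} n$. We show that polylogarithmic rank error for the median takes $\Theta(\log\log n/\log k)$ rounds whenever $\log\log n\le k\le\log n$. With one shuffle per round, $O(\log\log n)$ rounds suffice and $\Omega(\log\log n/\log\log\log n)$ are necessary. The lower bounds hold for arbitrary randomizers with messages of any length.

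## 1 Introduction

Suppose that each of $n$ clients holds a value in $[B]$ and an analyst wants a quantile of these values. A trusted curator can release one under differential privacy (DP) with rank error $O(\log B/\varepsilon)$. If clients randomize their own reports, the error grows like $\sqrt n$. Shuffling the reports lets each client add much less noise, and it needs far less machinery than general secure computation.

Imola et al. [1] combine the two tools in a two-server protocol. Their first stage runs $\Theta(\log B)$ private shuffles in parallel and locates every quantile up to polylogarithmic rank error. Their second stage securely sorts the few remaining candidates. Once the sort is this small, the shuffles are the cryptographic work that still grows with $n$, because each one processes a message from every client. The protocol also returns to the clients after announcing intermediate statistics. This raises the question of how many shuffles can be saved by returning to them repeatedly.

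We answer this question for protocols built from *separately private shuffles*. In each shuffle, all clients send one message from a common randomizer with fresh coins, and the resulting multiset is DP by itself. The first stage of [1] has this form. For $r$ rounds of $k$ shuffles, with the parameters stated in the abstract, the optimal rank error for the median lies between

$$n^{(2kr)^{-O(r)}}\qquad\text{and}\qquad n^{(2k)^{-\Omega(r)}}.$$

These bounds hold for $r\ge4$, up to factors polynomial in $kr\log n$. They have three consequences.

- $O(\log\log n)$ messages per client, sent one per round, give polylogarithmic error.
- Any constant number of shuffles leaves polynomial error, however adaptively they are chosen.
- For any fixed $r\ge4$, polylogarithmic error takes $(\log n)^{\Theta(1/r)}$ shuffles.

We also show that the saving disappears when many quantiles are requested. If the squared privacy parameters of the shuffles sum to at most 1, then polylogarithmic error on $m\le c\sqrt n$ evenly spaced quantiles requires $\Omega(\log m/\log\log n)$ shuffles.

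The lower bounds are our main contribution. Since the same clients answer in every round, the analyst's posterior correlates all their values. We show that, for a suitably sized subset of the clients, this posterior stays close to a Poisson process.

## 2 Background

A dataset is $X=(x_1,\dots,x_n)\in[B]^n$, and $x_{(\rho)}$ is its $\rho$th smallest entry. Repeated values are allowed, and our hard instances use them. The *rank error* of $z$ for a target rank $\rho\in[n]$ is

$$\mathsf{err}_{X,\rho}(z)=\operatorname{dist}\Big(\rho,\ \big[\#\{i:x_i<z\},\ \#\{i:x_i\le z\}\big]\Big).$$

The median has $\rho=\lceil n/2\rceil$. For distinct values, dividing by $n$ gives the quantile error of [1] up to $O(1/n)$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Shuffles

A *randomizer* $R$ assigns to each value $x$ a distribution $R_x$ on a finite message set. In a *shuffle* with randomizer $R$, client $i$ independently draws one message from $R_{x_i}$, and the analyst receives the multiset of messages [4]. We treat the shuffler as ideal. In [1] the two servers implement it.

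### 2.2 Differential Privacy

Two datasets are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in A]\le e^\varepsilon\Pr[\mathcal M(X')\in A]+\delta$ for all neighbors $X,X'$ and all events $A$. Amplification theorems [5, 6] give this guarantee for a single shuffle. We need the following case.

**Fact 2.1** (Balle et al. [5], with rounded constants). *Let $\varepsilon_0\le1$, $\delta_0\le1/2$, $\lambda=54\ln(2/\delta_0)/\varepsilon_0^2$ and $p=d\lambda/n<1$. Suppose each client holds a symbol in $[d]$ and replaces it by a uniform symbol with probability $p$. Then the shuffled symbols are $(\varepsilon_0,\delta_0)$-DP.*

By averaging, the same holds when each client derives its symbol from its value using fresh coins.

## 3 Proposed Protocol

**Setting.** An *$(r,k)$-protocol* has $r$ rounds. In each round the analyst chooses up to $k$ randomizers, based on its coins and all earlier results. It runs one shuffle of all $n$ clients for each of them. Clients use fresh coins in every shuffle.

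Shuffle number $s$ has a fixed *budget* $(\varepsilon_s,\delta_s)$. This means that every randomizer the analyst might choose there gives an $(\varepsilon_s,\delta_s)$-DP shuffle. By composition, the analyst's whole view is $(\sum_s\varepsilon_s,\sum_s\delta_s)$-DP.

> **Algorithm 1** $\Pi_{\mathtt{Narrow}}$, estimating one quantile.
>
> **Input.** Target rank $\rho$, parameters $r,k,\varepsilon,\delta$
>
> $[a,b]\leftarrow[1,B]$
>
> **repeat** $\lfloor r/2\rfloor$ **times**
>
> &emsp; $\mathcal P\leftarrow\mathsf{FindBuckets}(a,b)$ &emsp; ▷ one round, one shuffle
>
> &emsp; $\widehat{\mathrm{rk}}\leftarrow\mathsf{RankBuckets}(\mathcal P)$ &emsp; ▷ one round, at most $k$ shuffles
>
> &emsp; $(a,b,z)\leftarrow\mathsf{Shrink}(\mathcal P,\widehat{\mathrm{rk}},\rho)$
>
> **Output** $z$

### 3.1 Naive Approaches

Binary search uses $\log B$ rounds of one shuffle. A binary tree of histograms uses one round of $\log B$ shuffles. A single histogram faces a conflict. With few buckets it cannot locate the quantile precisely. With many buckets, every rank estimate accumulates the independent noise of many counts.

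### 3.2 Our Approach

We keep an interval containing the quantile and repeatedly reduce the number $N$ of clients strictly inside it. Appendix A gives the details.

**FindBuckets - Adapt to the Data.** One shuffle builds a sampled sketch of the dyadic intervals. The sketch divides the current interval into roughly $N/L$ buckets, where $L$ is a size threshold. Each bucket is a single value or holds fewer than $L$ clients.

**RankBuckets - Count Without Sampling.** The buckets become the leaves of a tree of depth $k$, and each level gets one shuffle. Every client contributes to every level, so the rank estimates have no sampling error.

**Shrink - Keep the Uncertain Buckets.** We discard the buckets that are clearly below or above the target. This replaces $N/L$ by $O((N/L)^{1/(2k)})$.

## 4 Formal Analysis

**Privacy and Utility Analysis.** Let $\Gamma=kr\ln(nB/\delta)$.

**Theorem 4.1.** *(Proved in Appendix A.) Let $r\ge2$, $k\ge1$, $\varepsilon\le1$, $\delta\le1/2$ and $n\ge(\Gamma/\varepsilon)^C$. Then $\Pi_{\mathtt{Narrow}}$ is an $(r,k)$-protocol with budget $(\varepsilon/kr,\delta/kr)$ per shuffle and $O(\log n)$-bit messages. For every $X$ and $\rho$, with probability at least $1-1/n$,*

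$$\mathsf{err}_{X,\rho}(z)\le\frac{\Gamma^{C}}{\varepsilon}\cdot n^{\frac12(2k)^{1-\lfloor r/2\rfloor}}.$$

**Lower Bounds.** Our main theorem lets every shuffle spend a constant budget.

**Theorem 4.2.** *(Proved in Appendix D.) Let $B\ge n\ge3$. Consider an $(r,k)$-protocol with budget $(1,n^{-3})$ per shuffle. If, on every dataset, it finds the median with rank error at most $E$ with probability at least $2/3$, then*

$$E\ \ge\ n^{(2kr)^{-Cr}}-\ln n .$$

**Theorem 4.3.** *(Proved in Appendix E.) Let $m\ge2$ and $B\ge n\ge Cm^2$. Consider an $(S,1)$-protocol whose budgets satisfy $\sum_s\varepsilon_s^2\le1$ and $\delta_s\le n^{-3}$. Suppose it outputs estimates for the ranks $\lfloor in/(m+1)\rfloor$, $i\in[m]$. If, on every dataset, each estimate has rank error at most $E$ with probability at least $2/3$, then*

$$E+1\ \ge\ \frac{m^{c/S}}{C S\ln n}.$$

Both proofs rest on Proposition C.1. After $S$ adaptive shuffles of $K$ random values, the number of values below a typical threshold remains uncertain by roughly $K^{\Omega(1/S)}$.

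The reason is that each message has a *resolution*, which for a histogram is essentially its number of buckets. A client sends only $S$ messages, so some wide band of resolutions is rarely used. Take a set of clients whose size lies in that band. Their messages of lower resolution carry little information once shuffled. Their messages of higher resolution are outnumbered by the noise that privacy requires.

**Cost Analysis.** Theorems 4.1 and 4.2 give the round complexity.

**Corollary 4.4.** *Let $\varepsilon\le1$ be constant, $\delta\le n^{-3}$, $B\ge n$, $\log(B/\delta)\le\operatorname{polylog}n$ and $k\le\log n$. Consider $(r,k)$-protocols whose budgets sum to at most $(\varepsilon,\delta)$. To find the median with polylogarithmic rank error,*

$$O\!\left(\frac{\log\log n}{\log(2k)}\right)\text{ rounds suffice, and }\ \Omega\!\left(\frac{\log\log n}{\log(k\log\log n)}\right)\text{ are necessary.}$$

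*Proof.* In Theorem 4.1, choose $r$ so that $(2k)^{\lfloor r/2\rfloor-1}\ge\log n$. Conversely, Theorem 4.2 with $E=\operatorname{polylog}n$ gives $r\log(2kr)=\Omega(\log\log n)$. Either $r\ge\log\log n$, or $\log(2kr)\le\log(2k\log\log n)$, and both cases give the claim. □

The bounds match for $k\ge\log\log n$. For smaller $k$ we leave a gap of at most $O(\log\log\log n)$.

Theorem 4.3 applies to any protocol with such budgets that estimates the whole distribution function, as the first stage of [1] does. For $n\le B\le n^{O(1)}$ and polylogarithmic error, adaptivity can reduce that stage's number of shuffles by a factor of at most $O(\log\log n)$.

## 5 Related Work

Besides [1] and its extension [2], the nearest work is that of Aamand et al. [3], who give an adaptive shuffle protocol for the median. It runs $\log B$ rounds on batches of clients and has rank error about $\sqrt n$, up to logarithmic factors. We reuse all clients, which allows both fewer rounds and polylogarithmic error, and we prove nearly matching lower bounds for protocols of our form.

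Lower bounds for one single-message shuffle are known for selection [4], summation [5] and frequency estimation [7]. We know of no earlier round lower bound for quantiles under repeated shuffling of the same clients.

The model's restrictions matter. Correlating the noise across a client's messages gives central accuracy for sums with barely more than one message [8]. Clients who keep secret state and send many messages can run general secure computation, given an honest majority [9]. Our lower bounds do not cover such protocols, client-specific randomizers, or the secure second stage of [1].

Our protocol combines interval narrowing [13], the count-min sketch [10], level sampling [11] and hierarchical histograms [12]. The lower bound uses the blanket viewpoint of [5], and the first part of Lemma B.1 is the shuffle-to-local argument of [4]. The chain-rule step in Lemma B.2 follows Stam [17]; Han and Niles-Weed [18] prove related bounds for shuffled samples. Appendix D is a round elimination argument [14] with nested median instances in the style of [15, 16]. Those works limit memory or communication, whereas here the limit comes from privacy.

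## References

[1] J. Imola, F. Boninsegna, H. Keller, A. Aamand, R. Pagh, and A. Roy Chowdhury. Private quantile estimation in the two-server model. Manuscript.

[2] H. Keller, J. Imola, F. Boninsegna, R. Pagh, and A. Roy Chowdhury. Piquantε: Private quantile estimation in the two-server model. arXiv:2509.14035, 2025.

[3] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

[5] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[6] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. In *FOCS*, 2021.

[7] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, and A. Velingker. On the power of multiple anonymous messages. arXiv:1908.11358, 2019.

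[8] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, and A. Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. In *ICML*, 2021.

[9] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. In *TCC*, 2020.

[10] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 2005.

[11] R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical locally private heavy hitters. In *NeurIPS*, 2017.

[12] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[13] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.

[14] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

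[15] A. Chakrabarti, T. S. Jayram, and M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. In *SODA*, 2008.

[16] P. Beame, V. Liew, and M. Pătraşcu. Finding the median (obliviously) with bounded space. arXiv:1505.00090, 2015.

[17] A. J. Stam. Distance between sampling with and without replacement. *Statistica Neerlandica*, 1978.

[18] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

## A Implementation and Analysis of $\Pi_{\mathtt{Narrow}}$

Every shuffle uses Fact 2.1 with $(\varepsilon_0,\delta_0)=(\varepsilon/kr,\delta/kr)$, which gives the stated budgets. Set

$$h=\lceil\log_2B\rceil+1,\qquad \tau=\lceil C\ln(nBkr)\rceil,\qquad L^*=Ckh^2\tau^4\sqrt\lambda=\Gamma^{O(1)}/\varepsilon .$$

Each concentration bound below fails with probability at most $2^{-\tau}$. There are $(nBkr)^{O(1)}$ of them, so all hold with probability at least $1-1/n$.

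A stage starts with $a\le x_{(\rho)}\le b$ and a public bound $N$ on the number of *interior* clients, those with $a<x_i<b$. If $a=b$ we output $a$. The first stage has $N=n$, threshold $L=n^{2/5}$ and depth $k'=1$. Later stages have $L^*\le N\le\sqrt n$, $L=L^*$ and $k'=k$.

All alphabets will have size $d\le\Gamma^{O(1)}n^{3/5}$. The assumption on $n$ therefore gives $p\le1/2$ and $L\ge L^*$ in every stage.

Suppose $n_A$ clients hold symbols in a nonempty set $A$, and $O_A$ shuffled messages lie in $A$. Then $\hat n_A=(O_A-\lambda|A|)/(1-p)$ is unbiased for $n_A$. Since $\operatorname{Var}O_A\le pn_A+\lambda|A|$, Bernstein's inequality gives

$$|\hat n_A-n_A|\le C\tau\sqrt{\lambda\,(|A|+dn_A/n)}. \tag{1}$$

**FindBuckets.** The *weight* of a dyadic interval is its number of interior clients. For each of the $h$ dyadic levels and each of $\tau$ repetitions, the analyst publishes an independent, pairwise independent hash function into $\lceil16N/L\rceil$ bins.

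An interior client picks a uniform level and repetition. Its symbol consists of these choices and the hash of its interval at that level. All other clients use the symbol $\bot$.

Let $W$ be the total weight hashed to a bin, and let $\hat W$ be $h\tau$ times the estimated count of its symbol. Then $\hat W$ is unbiased. The raw count is a sum of independent indicators with mean at most $W+\lambda$, so

$$|\hat W-W|\le Ch\tau^2\sqrt{W+\lambda}\le(W+L)/8 .$$

Mark an interval if all $\tau$ of its bins have $\hat W\ge L/2$. Every interval of weight at least $L$ is marked. For an interval of weight below $L/8$, each repetition adds more than $L/8$ colliding weight with probability at most $1/2$. Some repetition therefore has $W<L/4$, and the interval is unmarked.

Hence at most $8hN/L$ intervals are marked. The protocol aborts if there are more. Starting from the root, split every marked interval that is not a singleton, and intersect the pieces with the open interval $(a,b)$. This gives at most $9hN/L$ buckets, each a singleton or of weight below $L$.

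**RankBuckets.** Let $g=\lceil(9hN/L)^{1/k'}\rceil$, and number the buckets in order using $k'$ digits in base $g$. In shuffle $l\in[k']$, an interior client's symbol is the first $l$ digits of its bucket number. Two extra symbols represent $x\le a$ and $x\ge b$. Digit strings that belong to no bucket are omitted from the alphabet.

Write $\mathrm{rk}(v)=\#\{i:x_i\le v\}$. If $v$ is $a$ or the right endpoint of a bucket, then $\mathrm{rk}(v)$ is the count of "$x\le a$" in shuffle 1 plus the counts of at most $g$ interior symbols per shuffle.

Shuffle 1 has $d\le g+2$. The other shuffles occur only when $N\le\sqrt n$, and there $dn_A/n\le dN/n=O(1)$. By (1), all these ranks are estimated within

$$\Delta=Ck'\tau\sqrt{\lambda g}.$$

**Shrink.** Let $v_0<v_1<\dots<v_e$ list $a-1$, $a$, the right endpoints of the buckets, and $b$. Put $\widehat{\mathrm{rk}}(v_0)=-\infty$ and $\widehat{\mathrm{rk}}(v_e)=+\infty$. Define three indices:

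- $i$ is the largest index with $\widehat{\mathrm{rk}}(v_i)<\rho-\Delta$;
- $j$ is the smallest index with $\widehat{\mathrm{rk}}(v_j)\ge\rho+\Delta$;
- $o$ is the smallest index with $\widehat{\mathrm{rk}}(v_o)\ge\rho$.

Return the interval $[v_i+1,v_j]$ and the estimate $z=v_o$.

Since $\mathrm{rk}(v_i)<\rho\le\mathrm{rk}(v_j)$, the new interval contains $x_{(\rho)}$. Also $\mathrm{rk}(v_{i+1})\ge\rho-2\Delta$ and $\mathrm{rk}(v_{j-1})<\rho+2\Delta$. Each end bucket is a singleton or has weight below $L$, so at most $4\Delta+2L$ clients remain interior. In the same way, $\mathsf{err}_{X,\rho}(z)\le\Delta+L$.

*Proof of Theorem 4.1.* In the first stage, $\Delta=O(\tau\sqrt{\lambda h}\,n^{3/10})$. Thus $4\Delta+2L\le\sqrt n$, and we continue with $N=\sqrt n$.

In a later stage put $u=N/L^*$. The choice of $L^*$ gives $\Delta\le L^*u^{1/(2k)}$. Both the error and the next bound $\min\{N,4\Delta+2L^*\}$ are then at most $6L^*u^{1/(2k)}$. By induction, after $i$ later stages both are at most $36L^*(\sqrt n)^{(2k)^{-i}}$. Take $i=\lfloor r/2\rfloor-1$. □

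## B Two Lemmas on a Single Shuffle

We write TV, KL and $I$ for total variation distance, relative entropy and mutual information, using natural logarithms. The first lemma shows that clients holding the value 1 supply noise that covers every possible message.

**Lemma B.1.** *Suppose the $n$-client shuffle with randomizer $R$ is $(\varepsilon,\delta)$-DP, where $\varepsilon\le1$ and $n\ge4$. Put $Q=R_1$. There is a randomizer $R'$ with $R'_1=Q$ such that, for every $x$,*

$$\mathrm{TV}(R_x,R'_x)\le\delta,\qquad R'_x\le3nQ,\qquad \chi^2(R'_x\|Q)\le n(8\varepsilon^2+24n\delta).$$

*Proof.* Compare the datasets $(x,1,\dots,1)$ and $(1,\dots,1)$ on the event that some message lies in $A$. This gives $R_x(A)\le enQ(A)+\delta$. So the mass of $R_x$ in excess of $enQ$ is at most $\delta$. Redistribute this mass in proportion to $Q$ to obtain $R'_x\le(en+1)Q\le3nQ$.

Under $R'$, the likelihood ratio between the shuffles of these two datasets is $W=\frac1n\sum_iR'_x(y_i)/Q(y_i)\in[0,3n]$. When the $y_i$ are i.i.d. from $Q$, it has mean 1 and variance $\chi^2(R'_x\|Q)/n$.

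Privacy and the TV bound give $\mathbb E(W-e^\varepsilon)_+\le2\delta$ and $\mathbb E(e^{-\varepsilon}-W)_+\le2\delta$. Let $\bar W$ be $W$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then

$$\mathbb E(W-1)^2\le2\,\mathbb E(\bar W-1)^2+2\,\mathbb E(W-\bar W)^2\le8\varepsilon^2+2\cdot3n\cdot4\delta .\qquad\square$$

The second lemma bounds the information in a shuffle whose effective alphabet is much smaller than the number of clients.

**Lemma B.2.** *Let $K,N\le n$, $n\ge3$ and $1/N\le\gamma\le1/2$. Let $\xi$ be any random multiset of at most $N$ elements of $[K]$. Each element $x$ independently emits a message from a distribution $P_x\le\gamma^3N\nu$, where $\nu$ is a fixed probability distribution. Then the multiset $O$ of messages satisfies $I(\xi;O)\le C_1\gamma N\ln n$ for an absolute constant $C_1$.*

*Proof.* Conditioning on the size $a$ of $\xi$ costs at most $\ln(N+1)$, so fix $a\ge1$. List $\xi$ in uniformly random order as $v_1,\dots,v_a$, with messages $y=(y_1,\dots,y_a)$.

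Independently draw a list $u$ of $q=\lceil\gamma N\rceil$ elements from $\xi$ with replacement. Let $P_u$ be the average of their message distributions, and put $\hat P=(1-\gamma)P_u+\gamma\nu$.

Given $\xi$, $v_{<i}$ and $y_{<i}$, the law of $y_i$ is the average $\bar P_i$ of $P_{v_i},\dots,P_{v_a}$. By the chain rule and convexity,

$$I(\xi;O)\le q\ln K+I(\xi;y\mid u)\le q\ln K+\sum_{i=1}^a\mathbb E\,\mathrm{KL}(\bar P_i\|\hat P).$$

Use $\mathrm{KL}\le\chi^2$ and $\bar P_i-\hat P=(\bar P_i-P_u)+\gamma(P_u-\nu)$. Since $\hat P\ge\gamma\nu$ and $\hat P\ge(1-\gamma)P_u$,

$$\mathrm{KL}(\bar P_i\|\hat P)\le\frac2\gamma\sum_y\frac{(\bar P_i(y)-P_u(y))^2}{\nu(y)}+2\gamma^2\Big(\frac1{1-\gamma}+\frac1\gamma\Big).$$

The last term is at most $4\gamma$. Given $\xi$, the averages $\bar P_i$ and $P_u$ are independent and have the same mean. Sampling without replacement has no larger variance than sampling with replacement, and $\sum_yP_x(y)^2/\nu(y)\le\gamma^3N$. The first term therefore has expectation at most $2\gamma^2N\big(\frac1{a-i+1}+\frac1q\big)$.

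Summing over $i$ gives $I(\xi;O)\le q\ln K+2\gamma^2N(1+\ln N)+6\gamma N$. □

## C Ranks Remain Uncertain After Adaptive Shuffles

Fix integers $1\le S\le n_0\le n$ with $n\ge3$, and reals $\Lambda,h_1,\dots,h_S\ge1$. Put $H=\prod_sh_s$. A pair $(R,Q)$ of a randomizer and a message distribution is *admissible* for shuffle $s$ if, for every value $x$,

$$R_x\le\Lambda n_0Q\qquad\text{and}\qquad1+\chi^2(R_x\|Q)/n_0\le h_s .$$

Consider $K$ clients with i.i.d. uniform values $z_1,\dots,z_K\in[K]$, together with $n_0$ *noise clients*. An analyst has side randomness $\omega$, independent of these values and of these clients' coins.

For $s=1,\dots,S$, the analyst adaptively picks an admissible pair $(R,Q)$. Client $i$ sends a message from $R_{z_i}$, each noise client sends one from $Q$, and the analyst sees the multiset. We extend its strategy to impossible histories by arbitrary admissible choices.

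The transcript $\mathcal T$ consists of $\omega$ and the $S$ multisets. Let $\mathrm{cnt}(t)=\#\{i:z_i\le t\}$.

**Proposition C.1.** *There is an absolute constant $C_2$ with the following property. Let $D\ge1$, $0<\eta\le1/2$ and*

$$(2DS\Lambda H\ln n/\eta)^{C_2S/\eta}\le K\le n .$$

*Let $t$ be uniform in $[K]$ and independent of everything else. Then for every integer $|d|\le D$,*

$$\mathrm{TV}\big((\mathcal T,t,\mathrm{cnt}(t)),\ (\mathcal T,t,\mathrm{cnt}(t)+d)\big)\le\eta .$$

The rest of this appendix is the proof. Set

$$\theta=\frac{\eta}{100},\quad b=\Big\lceil\frac{8D^2}{\theta^2}\Big\rceil,\quad \gamma=\frac{\theta^2}{(C_1+5)bS\ln n},\quad T=\frac{6SH}{\theta^2},\quad G=\Big\lceil\frac{\Lambda T}{\gamma^5}\Big\rceil,\quad L=\Big\lceil\frac S\theta\Big\rceil .$$

For large enough $C_2$, the hypothesis gives $K\ge G^L$.

### C.1 Choosing a rarely used band

For a pair $(R,Q)$, let $\beta=n_0Q$ and $\bar R=\frac1K\sum_xR_x$. By admissibility, all messages lie in the support of $Q$. Define the *resolution* of a message $y$ as

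$$\kappa(y)=\beta(y)/\bar R(y)\in(0,\infty].$$

The bands $(\gamma^4G^\ell/\Lambda,\ TG^\ell/\gamma]$ for $\ell\in[L]$ are disjoint. Client 1 sends $S$ messages. So for some $\ell$, the probability that it ever sends a message with resolution in band $\ell$ is at most $S/L\le\theta$. By symmetry, the same $\ell$ works for all $K$ clients.

Fix this $\ell$ and let $N=G^\ell$, so that $1/\gamma\le N\le K$. In each shuffle, define

$$\mathcal C=\{y:\kappa(y)\le\gamma^4N/\Lambda\},\qquad\mathcal F=\{y:\kappa(y)>TN/\gamma\}.$$

### C.2 Keeping the posterior close to Poisson

We describe a richer view $\mathcal G$ that determines $\mathcal T$. This is only bookkeeping and does not change the experiment.

Clients $1,\dots,N$ start *hidden*, and clients $N+1,\dots,K$ start *exposed*. The view contains $\omega$. When a client is exposed, its value is added to the view anonymously, as are all its later messages.

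Let $\xi$ be the multiset of values of the hidden clients, regarded as a vector of counts. For a nonnegative vector $\mu$, let $|\mu|$ be its sum, and let $\pi_\mu$ be the law of independent Poisson counts with means $\mu(x)$. We maintain a $\mathcal G$-measurable $\mu$ and the potential

$$\Phi=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid\mathcal G)\,\|\,\pi_\mu\big).$$

Between shuffles, $\mu\le TN/K$ pointwise. We use three standard facts.

- **(P1)** Independently labeling the points, or erasing their labels, maps Poisson laws to Poisson laws. By data processing, it does not increase $\Phi$.
- **(P2)** Revealing $\xi$ on a $\mathcal G$-measurable set, and deleting that set from $\xi$ and $\mu$, does not increase $\Phi$. This is the chain rule, since $\pi_\mu$ is a product.
- **(P3)** Adding an observation $O$ to $\mathcal G$ while keeping $\mu$ increases $\Phi$ by $I(\xi;O\mid\mathcal G)$.

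A Poisson variable with integer mean $a\ge1$ equals $a$ with probability at least $1/(3\sqrt a)$. Hence the multiset of $a$ i.i.d. samples from a distribution $P$ has law at most $3\sqrt a\,\pi_{aP}$ pointwise. We start with $\mu\equiv N/K$, so initially $\Phi\le\ln(3\sqrt N)$.

Each shuffle is processed in four steps.

**Step 1: Classify.** A hidden client with value $x$ and message $y$ is *coarse* if $y\in\mathcal C$ and $R_x(\mathcal C)\ge\gamma$. It is *fine* if $y\in\mathcal F$. Let $c(x)$ and $f(x)$ be the probabilities of these two events. Expose all remaining hidden clients, together with their current messages.

We now track the values $(\xi^c,\xi^f)$ of the coarse and fine clients against $\pi_{\mu c}\otimes\pi_{\mu f}$. By (P1) and (P2), $\Phi$ does not increase. Messages of exposed clients cost nothing in (P3), since their values are already known.

**Step 2: Reveal the coarse multiset.** A coarse client with value $x$ has conditional message law

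$$P_x(y)=\frac{R_x(y)\mathbf 1[y\in\mathcal C]}{R_x(\mathcal C)}\le\frac{\Lambda\beta(y)\mathbf 1[y\in\mathcal C]}{\gamma}\le\gamma^3N\,\bar R(y).$$

By (P3) and Lemma B.2, revealing the multiset of these messages increases $\Phi$ by at most $C_1\gamma N\ln n$.

**Step 3: Reveal the fine messages mixed with the noise.** Let $Y$ be the count vector of the messages of the fine clients and the noise clients. Define

$$\phi_Y(x)=\sum_{y\in\mathcal F}Y(y)\frac{R_x(y)}{\beta(y)},$$

and replace the reference intensity $\mu f$ by $\mu\phi_Y$.

To bound the cost, condition on the current view. Write $e_y$ for the count vector of a single message $y$. The noise multiset has law at most $3\sqrt n\,\pi_\beta$. Moreover, for any $y_1,\dots,y_a$,

$$\pi_\beta\Big(Y-\sum_ie_{y_i}\Big)\le\pi_\beta(Y)\prod_i\frac{Y(y_i)}{\beta(y_i)}.$$

Summing over the possible messages of the fine clients gives

$$\Pr[Y\mid\xi^c,\xi^f]\le3\sqrt n\ \pi_\beta(Y)\prod_{x\in\xi^f}\frac{\phi_Y(x)}{f(x)},$$

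where the product counts multiplicities. Multiplying by $\pi_{\mu f}(\xi^f)$, we obtain

$$\pi_{\mu f}(\xi^f)\Pr[Y\mid\xi^c,\xi^f]\le3\sqrt n\ \pi_\beta(Y)\,\pi_{\mu\phi_Y}(\xi^f)\,e^{|\mu\phi_Y|-|\mu f|}. \tag{2}$$

By Bayes' rule and (2), the change in $\Phi$ is

$$\mathbb E\ln\frac{\pi_{\mu f}(\xi^f)\Pr[Y\mid\xi^c,\xi^f]}{\Pr[Y]\ \pi_{\mu\phi_Y}(\xi^f)}\le\ln(3\sqrt n)+\mathbb E\ln\frac{\pi_\beta(Y)}{\Pr[Y]}+\mathbb E|\mu\phi_Y|-|\mu f| .$$

The term $\mathbb E\ln(\pi_\beta(Y)/\Pr[Y])$ is nonpositive. The noise clients contribute exactly $|\mu f|$ to $\mathbb E|\mu\phi_Y|$. A fine client with message $y$ contributes

$$\sum_x\mu(x)\frac{R_x(y)}{\beta(y)}\le\frac{TN}{\kappa(y)}<\gamma. \tag{3}$$

So this step increases $\Phi$ by at most $\ln(3\sqrt n)+\gamma N$.

**Step 4: Cap the intensity.** Erase the labels, which gives the intensity $\mu'=\mu\cdot(c+\phi_Y)$. Expose the hidden clients at every $x$ with $\mu'(x)>TN/K$. The new $\mu$ is zero at these $x$ and equals $\mu'$ elsewhere. By (P1) and (P2), $\Phi$ does not increase.

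The view now determines the multiset seen by the analyst. Summing over all shuffles and using $\gamma N\ge1$, we end with

$$\Phi\le(C_1+5)S\gamma N\ln n=\theta^2N/b. \tag{4}$$

### C.3 Few clients are exposed

**Claim C.2.** *Each initially hidden client is exposed with probability at most $3\theta$.*

*Proof.* By symmetry, consider client 1. Step 1 exposes it only if its message lies in the chosen band, or lies in $\mathcal C$ while $R_{z_1}(\mathcal C)<\gamma$. Over all shuffles this has probability at most $\theta+S\gamma\le2\theta$.

For Step 4, consider a modified bookkeeping in which client 1 is never classified or exposed, and its message is always included in $Y$. Let $\mu^*_s$ be the resulting intensity in shuffle $s$ before capping.

The function $\phi_Y$ ignores messages outside $\mathcal F$. So the two bookkeepings have the same intensities for as long as client 1 is hidden in the original one. Exposure in Step 4 therefore implies the event

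$$\mathcal E=\{\mu_s^*(z_1)>TN/K\text{ for some }s\}.$$

Let $W_s$ be the multiset of messages of client 1 and the noise clients in shuffle $s$. Let $\mathcal V$ consist of $\omega$, all $W_s$, and the values and messages of clients $2,\dots,K$. Then $\mathcal V$ determines every $\mu_s^*$.

In a *null experiment*, client 1 draws its messages from $Q$ instead of $R_{z_1}$. There $z_1$ is uniform and independent of $\mathcal V$. By (3), a shuffle that starts with intensity $\mu$ has expected total intensity at most $(1+1/n_0)|\mu|+\gamma N$ before capping.

Since $S\le n_0$ and $S\gamma\le1$, it follows that $\mathbb E_0|\mu_s^*|\le6N$ for every $s$. Markov's inequality and a union bound give $\Pr_0[\mathcal E]\le6S/T$.

The likelihood ratio of $(z_1,\mathcal V)$ between the real and null experiments is

$$\prod_{s=1}^S\ \frac1{n_0+1}\sum_{y\in W_s}\frac{R^{(s)}_{z_1}(y)}{Q^{(s)}(y)},$$

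where $(R^{(s)},Q^{(s)})$ is the pair used in shuffle $s$. Under the null, given $z_1$ and the past, factor $s$ has second moment at most $h_s$ by admissibility. The product thus has second moment at most $H$. By Cauchy–Schwarz, $\Pr[\mathcal E]\le\sqrt{6SH/T}=\theta$. □

### C.4 From the posterior to a rank

Let $w=\lceil bK/N\rceil$. Then $b\le wN/K\le2b$ and $w/K\le\theta$. Using the final $\xi$, $\mu$ and $\mathcal G$, define

$$J_t=(t-w,t]\cap[K],\qquad Z=\xi(J_t),\qquad\mathcal H=(\mathcal G,\ t,\ \xi|_{[1,t-w]}).$$

Both $\mathcal T$ and $\mathrm{cnt}(t)-Z$ are functions of $\mathcal H$. It therefore suffices to compare $(\mathcal H,Z)$ with $(\mathcal H,Z+d)$.

As $t$ ranges over one residue class modulo $w$, the blocks $J_t$ are consecutive and disjoint. Apply the chain rule within each class and average over $t$. By (4),

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid\mathcal H)\,\|\,\mathrm{Poi}(\mu(J_t))\big)\le w\Phi/K\le2\theta^2 .$$

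Let $\tilde Z\sim\mathrm{Poi}(\mu(J_t))$ given $\mathcal H$. By Pinsker's inequality, $(\mathcal H,Z)$ and $(\mathcal H,\tilde Z)$ are within distance $\theta$.

Next we show that $\mu(J_t)$ is usually large. The event $Z<b/4$ requires one of the following:

- $t<w$, which has probability at most $\theta$.
- $t\ge w$ and fewer than $b/2$ initially hidden clients lie in $J_t$. By Chebyshev's inequality, this has probability at most $4/b\le\theta$.
- More than $b/4$ initially hidden clients in $J_t$ get exposed. By Claim C.2 and Markov's inequality, this has probability at most $3\theta\cdot2b/(b/4)=24\theta$.

Hence $\Pr[\tilde Z<b/4]\le27\theta$. A Poisson variable with mean below $b/8$ is below $b/4$ with probability at least $1/2$. It follows that $\Pr[\mu(J_t)<b/8]\le54\theta$.

A Poisson law with mean $a$ is unimodal and has all masses at most $1/\sqrt a$. Shifting it by $d$ therefore moves it by at most $D/\sqrt a$ in total variation, which is at most $\theta$ when $a\ge b/8$.

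Thus $(\mathcal H,\tilde Z)$ and $(\mathcal H,\tilde Z+d)$ are within $55\theta$. So $(\mathcal H,Z)$ and $(\mathcal H,Z+d)$ are within $57\theta\le\eta$. This proves Proposition C.1. □

## D Lower Bound for the Median

Let $S=kr$. We may assume that $n$ is large and $S\le\ln n$, since otherwise Theorem 4.2 is trivial for large $C$.

Replace each randomizer by the one from Lemma B.1. This changes the execution by at most $nS\cdot n^{-3}\le1/n$ in total variation. Set

$$n_0=\Big\lfloor\frac n{4(r+1)}\Big\rfloor,\qquad\Lambda=\frac{3n}{n_0}=O(r),\qquad h_s=1+\Lambda,\qquad\eta=\frac1{10(r+2)}.$$

Every pair $(R,R_1)$ is now admissible, because $R_x\le\Lambda n_0R_1$ implies $\chi^2(R_x\|R_1)\le\Lambda n_0$.

**Instances.** A level-$j$ instance has $M_j$ clients and an ordered domain of $M_j$ values. At level $r+1$ we take $M_{r+1}=\lceil(2E+2)/\eta\rceil$, with one client on each value. For $0\le j\le r$, let

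$$K_j=\big\lceil(2M_{j+1}S\Lambda H\ln n/\eta)^{C_2S/\eta}\big\rceil,\qquad M_j=K_j(M_{j+1}+1).$$

The level-$j$ domain is $c_1<U_1<c_2<U_2<\dots<c_{K_j}<U_{K_j}$. Each $c_t$ is a single value, and each block $U_t$ carries an independent level-$(j+1)$ instance. In addition, $K_j$ *top clients* hold i.i.d. uniform values among the $c_t$. Let $\mathrm{cnt}(t)$ count the top clients with value at most $c_t$.

We will show that $M_0>n/4$. Suppose otherwise. Then every $K_j\le n$, so Proposition C.1 applies at every level.

**Games.** For $0\le j\le r+1$, Game $j$ is played on a random level-$j$ instance together with $(r+1-j)n_0$ noise clients. The player makes $r+1$ moves. In each of the first $r$ moves it chooses $k$ admissible pairs and sees the resulting multisets. In the last move it outputs a point $z$ of the domain.

A target $\rho$, uniform in $[M_j]$ and independent of the instance, is announced just after move $j$. In Game 0 it is announced at the start. The player wins if $z$ has rank error at most $E$ in the instance, with the noise clients excluded from ranks.

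Let $p_j$ be the supremum of the winning probability. In Game $r+1$ the output precedes the target, so $p_{r+1}\le(2E+2)/M_{r+1}\le\eta$.

We will use the following observation twice. Suppose the target rank belongs to a block of the domain. Moving $z$ to the nearest point of that block, and measuring ranks within the block, does not increase the error.

**Lemma D.1.** *For $0\le j\le r$, we have $p_j\le p_{j+1}+2\eta$.*

*Proof.* Fix a player $\mathcal A$ for Game $j$, and write $M=M_{j+1}$. The ranks belonging to $U_t$ are

$$\rho=\mathrm{cnt}(t)+(t-1)M+\sigma,\qquad\sigma\in[M]. \tag{5}$$

Only a fraction $1/(M+1)\le\eta$ of the ranks belong to no block. At a cost of $\eta$, we may therefore generate $\rho$ by (5), with $t$ and $\sigma$ uniform and independent. Call this Experiment 1.

Consider the first $j$ rounds. Group the top clients with $n_0$ of the noise clients. Treat the coins of $\mathcal A$, all sub-instances, and the other clients' coins for these rounds as side randomness. Together with the group's multisets, this forms a transcript $\mathcal T$ as in Appendix C, padded with uninformative shuffles if necessary. The index $t$ is independent of $\mathcal T$ and of the top values.

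Experiment 1 can be sampled in three steps:

1. Draw $(\mathcal T,t,\sigma,\rho)$.
2. Redraw the top values from their conditional law given $\mathcal T$ and the constraint (5).
3. Announce $\rho$ and finish the game with the redrawn values.

Experiment 2 differs only in step 1, where it sets $\rho=\mathrm{cnt}(t)+(t-1)M+1$ using the original top values. It gives up if the constraint in step 2 has probability zero.

For each $\sigma$, apply Proposition C.1 with $d=\sigma-1$. The two laws of $(\mathcal T,t,\sigma,\rho)$ are within $\eta$, and hence so are the two winning probabilities.

A player $\mathcal B$ for Game $j+1$ can carry out Experiment 2. It picks $t$, places its own instance in $U_t$, and simulates the other blocks, the top clients and $n_0$ further noise clients. It forwards each pair chosen by $\mathcal A$, restricted to $U_t$, and adds the simulated messages to the multisets it receives.

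Two points make this simulation valid. First, the announced $\rho$ does not depend on $\sigma$, so $\mathcal B$ can make move $j+1$ without knowing its own target $\sigma$. It then learns $\sigma$ and performs the redraw before simulating any further messages. Second, the posterior of the top values given $\mathcal T$ is proportional to the product of the likelihoods of the group's multisets. These depend only on the pairs and on multisets that $\mathcal B$ generated itself.

Finally, $\mathcal B$ outputs the point of $U_t$ nearest to the output of $\mathcal A$. The redrawn values satisfy (5), so $\mathcal B$ wins whenever $\mathcal A$ wins Experiment 2. □

*Proof of Theorem 4.2.* Lemma D.1 gives $p_0\le(2r+3)\eta<1/5$.

On the other hand, the protocol yields a player for Game 0. Place the instance on the values $2,\dots,M_0+1$, and give the noise clients the value 1. Given $\rho$, simulate extra clients at 1 so that exactly $\lceil n/2\rceil-\rho$ clients hold that value. Simulate all remaining clients at $B$. This is possible because $M_0$ and $(r+1)n_0$ are both at most $n/4$.

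The median of the resulting dataset has rank $\rho$ in the instance. So $p_0\ge2/3-1/n$, which is a contradiction. Hence $M_0>n/4$.

It remains to bound $M_0$. We have $\ln H=O(S\ln(2r))$, so

$$\ln M_j\le CSr\,\big(\ln M_{j+1}+S\ln(2r)+\ln\ln n\big),\qquad\ln M_{r+1}\le Cr\ln(E+\ln n).$$

Iterating gives $\ln(n/4)<\ln M_0\le(2kr)^{O(r)}\ln(E+\ln n)$, which rearranges to the theorem. □

## E Lower Bound for Many Quantiles

*Proof of Theorem 4.3.* Let $K=\lfloor m/2\rfloor$. We may assume $S\le\ln n$ and $E<K$, since otherwise the bound is immediate.

Apply Lemma B.1, at a cost of $1/n$ in success probability. With $n_0=\lfloor n/4\rfloor$, all pairs $(R,R_1)$ are admissible for $\Lambda=O(1)$ and $h_s=1+O(\varepsilon_s^2+n^{-2})$. The budget assumption gives $H=O(1)$.

Let $\rho_1<\dots<\rho_K$ be the $K$ largest target ranks. Since $n\ge Cm^2$, they lie in $[n/2-1,\ n-4K]$ and are at least $4K$ apart.

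Take $n-K$ fixed clients, of whom $n_0$ hold the value 1 and the rest hold distinct larger values. For each $t\in[K]$, reserve an unused value $c_t$ with exactly $\rho_t-2K$ fixed clients below it. The remaining $K$ clients hold i.i.d. uniform values among the $c_t$. This uses at most $n$ values. The protocol's view can be generated from a transcript as in Appendix C, with the $n_0$ clients at 1 serving as the noise clients.

An answer $z$ for $\rho_t$ with error at most $E<K$ must exceed $c_t$, and must be below $c_{t+1}$ if $t<K$. Therefore

$$\widehat{\mathrm{cnt}}=\rho_t-\#\{\text{fixed clients with value}\le z\}$$

is within $E+1$ of $\mathrm{cnt}(t)$. This happens with probability $p\ge2/3-1/n$.

Let $D=d=\lfloor2E\rfloor+3$ and $\eta=1/10$. If Proposition C.1 applied, then $\widehat{\mathrm{cnt}}$ would also be within $E+1$ of $\mathrm{cnt}(t)+d$ with probability at least $p-\eta$. These two events are disjoint, so $p\le0.55$, a contradiction.

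The lower bound on $K$ in Proposition C.1 must therefore fail. Thus $K<(C(E+1)S\ln n)^{CS}$, and $K\ge m/3$ completes the proof. □
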